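\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Sharp contraction rates for frozen particle models]
{Sharp contraction rates for the frozen Jacobi and torus particle models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the freezing limit, the Calogero-Moser-Sutherland models with $N$ particles on an
interval and on the torus become contractive ODEs. For the Jacobi model with parameters
$p,q>N-1$ we compute the best contraction exponent in trigonometric coordinates. It is the
minimum of two explicit expressions and also gives the exact curvature of the Jacobi
processes. For $p,q\ge N-1/2$ we determine the Lipschitz constant of the flow at all times
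up to an absolute factor. On the torus, for solutions with the same center of mass, the known
exponent $N/2$ is optimal, but a prefactor $2$ raises it to $N-1$. No prefactor permits a
larger exponent, and no prefactor below $\sqrt2$ works for all $N$. For $N\ge20$ and inverse
temperatures $k\ge1/2$, the associated diffusions on the torus contract the Wasserstein
distance at the rate of their spectral gap, again with an absolute prefactor.
\end{abstract}

\maketitle

\section{Introduction}

Calogero-Moser-Sutherland models with $N$ ordered particles on $[-1,1]$ or on the torus
are described by diffusions which depend on an inverse temperature; see \cite{CL, De, RR}.
If this parameter tends to $\infty$ and time is rescaled, one obtains the ODEs
\begin{align}
x_i'&=(p-q)-(p+q)x_i+2\sum_{j:\,j\ne i}\frac{1-x_ix_j}{x_i-x_j}
&&(-1\le x_1\le\ldots\le x_N\le1),\label{jacobi}\\
x_i'&=\sum_{j:\,j\ne i}\cot\Bigl(\frac{x_i-x_j}{2}\Bigr)
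&&(x_1\le\ldots\le x_N\le x_1+2\pi),\label{torus}
\end{align}
with $p,q>N-1$. Let $\Lambda(t)$ be the smallest constant such that the euclidean distance
of any two solutions at time $t$ is at most $\Lambda(t)$ times their initial distance.
In the Jacobi case \eqref{jacobi}, distances are taken in the coordinates
$\tau_i=\arccos x_i$. In the torus case \eqref{torus}, only solutions with the same value
of the conserved sum $x_1+\ldots+x_N$ are compared.

Voit \cite[Propositions 4.3 and 6.2]{V} proved that $\Lambda(t)\le e^{-ct}$ with
\begin{equation}\label{old}
c=\frac{p+q+2\min(p,q)+2-2N}{4}\qquad\text{and}\qquad c=\frac N2
\end{equation}
respectively. He pointed out that the first exponent is not optimal, but did not determine
the best one. A related curvature bound for the Jacobi diffusions is due to Chan-Ashing
\cite{C}, and exponential convergence for a class of ODEs containing \eqref{torus} is shown in
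\cite{AHP}. The linearizations at the equilibria have the larger exponents $p+q$ and $N-1$;
see \cite{HV, CP}. This is local information for fixed $N$. It does not say how long a
solution needs to reach these rates.

In this paper we determine how far \eqref{old} can be improved. First, for all $p,q>N-1$, the
best exponent in the Jacobi case is
\begin{equation}\label{cpq}
\begin{split}
c(p,q):=\min\Bigl\{&\tfrac14\bigl(\sqrt{2p-N+1}+\sqrt{2q-N+1}\bigr)^2,\\
&\tfrac12\bigl(\sqrt{\min(p,q)-N+1}+\sqrt{\max(p,q)+N-1}\bigr)^2\Bigr\}.
\end{split}
\end{equation}
The first term comes from a cluster of all particles. The second one comes from a single
particle, with all others at an endpoint. On the torus, two antipodal clusters show that
$N/2$ is optimal.

Our second topic is that such configurations only cost a factor which can be controlled
uniformly in $N$. In the Jacobi case with $p,q\ge N-1/2$ we show for all $t\ge0$ that
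\begin{equation}\label{G}
\tfrac13\,G(t)\le\Lambda(t)\le200\,G(t),\qquad
G(t):=\min\Bigl\{e^{-(p+q)t/2},\ \sqrt{\tfrac{p+q}{\min(p,q)}}\;e^{-(p+q)t}\Bigr\}.
\end{equation}
No such upper bound holds uniformly for all $p,q>N-1$. On the torus, for $N\ge2$,
\begin{equation}\label{T}
e^{-(N-1)t}\le\Lambda(t)\le\frac{2}{\sqrt{3+e^{2(N-1)t}}}\,.
\end{equation}
We show that $\sup_{N,t}e^{(N-1)t}\Lambda(t)$ lies in $[\sqrt2,2]$; its exact value remains
open. Finally, for $N\ge20$ and inverse temperatures $k\ge 1/2$, we prove an analogue of
\eqref{T} for the diffusions on the torus in the Wasserstein distance $W_2$, with an
unspecified absolute prefactor. The rate there is about twice the one given by the curvature.

The proof of \eqref{cpq} is a reduction to two particles. For \eqref{G} we combine Barta's
eigenvalue bound \cite{Ba} with a velocity estimate of the type introduced by B\'enilan and
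Crandall \cite{BC}. For \eqref{T} we derive from the inverse heat equation in \cite{V} a
closed linear system for sums of squared divided differences. This system was suggested by
Biane's free Segal-Bargmann isometry \cite{Bi}, which is not used in the proof. For the
diffusions we use a synchronous coupling with variable curvature, as in \cite{CFG}, and for
large times ultracontractivity and Kuwada's duality, as in \cite{W2}. The new point there
is that the prefactor depends neither on $N$ nor on $k$.

Section 2 treats the Jacobi case and Section 3 the torus case. Each of them ends with the
result for the diffusions. We write $\|\cdot\|$ for euclidean norms and the associated
operator norms.

\section{The Jacobi case}

Let $N\ge1$ and $p,q>N-1$. We put
$$n:=N-1,\quad a:=q-n,\quad b:=p-n,\quad \lambda:=p+q=a+b+2n,$$
and $\theta_i:=\tau_i/2$, $y_i:=\sin^2\theta_i=(1-x_i)/2$. On the alcove
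$A_N:=\{\pi\ge\tau_1\ge\ldots\ge\tau_N\ge0\}$, the ODE \eqref{jacobi} is the gradient system
\begin{equation}\label{trig}
\tau_i'=F_i(\tau):=a\cot\theta_i-b\tan\theta_i
+\sum_{j:\,j\ne i}\bigl(\cot(\theta_i-\theta_j)+\cot(\theta_i+\theta_j)\bigr).
\end{equation}
Every starting point in $A_N$ has a unique continuous solution which lies in the interior
for $t>0$; see \cite{AVW} and \cite[Theorem 4.2]{V}. The reflection
$\tau\mapsto(\pi-\tau_N,\ldots,\pi-\tau_1)$ interchanges $p$ and $q$. Summing
\eqref{jacobi} over $i$, we see that $m:=\frac1N\sum_iy_i$ satisfies
\begin{equation}\label{mean}
m'=q-\lambda m .
\end{equation}

Let $M:=-DF$. Along a solution with start in the interior, define $U(t)$ by $U'=-MU$ and
$U(0)=I$. The following standard lemma holds in the torus case as well.

\begin{lemma}\label{linear}
We have $\Lambda(t)=\sup\|U(t)\|$, where the supremum is over all starting points in the
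interior. The largest $c$ with $\Lambda(t)\le e^{-ct}$ for all $t\ge0$ is the infimum over
the interior of the smallest eigenvalue $\lambda_{\min}(M)$.
\end{lemma}

\begin{proof}
The interior is convex, and $U(t)$ is the derivative of the flow there. For starting points
on the boundary we compare the times $s$ and $t+s$ and let $s\downarrow0$. The second
statement follows from Gronwall's lemma and $U(t)=I-tM+o(t)$.
\end{proof}

Differentiation of \eqref{trig} gives
\begin{equation}\label{form}
\langle v,Mv\rangle=\sum_iV(y_i)v_i^2+\sum_{i<j}B_{ij}(v_i,v_j)
\end{equation}
with
$$V(y):=\frac a{2y}+\frac b{2(1-y)},\qquad
B_{ij}(v,w):=\frac{(v-w)^2}{2\sin^2(\theta_i-\theta_j)}
+\frac{(v+w)^2}{2\sin^2(\theta_i+\theta_j)}.$$

\begin{theorem}\label{exponent}
For $N\ge1$ and $p,q>N-1$, the number $c(p,q)$ from \eqref{cpq} is the largest $c$ such that
all solutions $\tau,\tilde\tau$ of \eqref{trig} satisfy
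$$\|\tau(t)-\tilde\tau(t)\|\le e^{-ct}\|\tau(0)-\tilde\tau(0)\|\qquad(t\ge0).$$
\end{theorem}

\begin{proof}
We may assume $a\le b$. As the minimum of $\alpha/y+\beta/(1-y)$ on $]0,1[$ is
$(\sqrt\alpha+\sqrt\beta)^2$, the two terms in \eqref{cpq} are
$$c_1=\min_y\Bigl(V(y)+\frac n{4y(1-y)}\Bigr),\qquad
c_2=\min_y\Bigl(V(y)+\frac n{1-y}\Bigr),$$
and $c_2\le\min_y(V(y)+n/y)$. We have to show that $\inf\lambda_{\min}(M)=c:=\min(c_1,c_2)$.

If $v=(1,\ldots,1)$ and all $y_i$ tend to $y$, then $\langle v,Mv\rangle/\|v\|^2$ tends to
$V(y)+n/(4y(1-y))$. If $v=(0,\ldots,0,1)$, $y_N=y$, and all other $y_i$ tend to $1$, then it
tends to $V(y)+n/(1-y)$. Hence $\inf\lambda_{\min}(M)\le c$.

The converse is clear for $N=1$. For $N\ge2$ put $\mu(y):=(c-V(y))/n$. By \eqref{form} it
suffices to prove
\begin{equation}\label{pair}
B_{ij}(v,w)\ge\mu(y_i)v^2+\mu(y_j)w^2\qquad(i<j).
\end{equation}
Define $r\ge1$ by $(2r-1)^2=(2b+n)/(2a+n)$. We claim that on $]0,1[$,
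\begin{equation}\label{three}
\mu(y)\le\frac1y,\qquad \mu(y)\le\frac1{1-y},\qquad \mu(y)\le\nu(y):=\frac{r(1-ry)}{1-y}.
\end{equation}
The first two bounds follow from $c\le c_2$. For the third one, note that $c_1=(2a+n)r^2$ and
$b-2nr(r-1)=a(2r-1)^2$. Therefore
$$V(y)+n\nu(y)=\frac a2\Bigl(\frac1y+\frac{(2r-1)^2}{1-y}\Bigr)+nr^2\ge2ar^2+nr^2=c_1 .$$

Now fix $i<j$ and write $y:=y_i>u:=y_j$ and $s:=y(1-u)+u(1-y)$. We have
$$\sin(\theta_i-\theta_j)\sin(\theta_i+\theta_j)=y-u,\qquad
\sin^2(\theta_i-\theta_j)+\sin^2(\theta_i+\theta_j)=2s .$$
Thus both diagonal entries of the matrix of $B_{ij}$ are $s/(y-u)^2$, and its determinant is
$1/(y-u)^2$. It follows that $B_{ij}-\operatorname{diag}(\xi,\eta)$ is positive semidefinite
if one of its diagonal entries is positive and
$$\Delta(\xi,\eta):=1-s(\xi+\eta)+(y-u)^2\xi\eta\ge0 .$$
For \eqref{pair} we need such a pair with $\xi\ge\mu(y)$ and $\eta\ge\mu(u)$.

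If $\mu(u)\le0$, we take $(\mu(y),0)$. The second diagonal entry is positive, and by
\eqref{three},
$$\Delta(\mu(y),0)=(1-u)\bigl(1-y\mu(y)\bigr)+u\bigl(1-(1-y)\mu(y)\bigr)\ge0 .$$
The case $\mu(y)\le0$ is symmetric. If $\mu(y),\mu(u)>0$, then $ry,ru<1$ by \eqref{three},
and we take $(\nu(y),\nu(u))$. As $y-u<\min(y,s)$, we have $s/(y-u)^2>1/y\ge\nu(y)$, so the
first diagonal entry is positive. Finally, expansion of both sides shows that
$$\Delta(\nu(y),\nu(u))=\bigl(1-r(y+u)\bigr)^2
+r(r-1)(y-u)^2\,\frac{(1-ry)(1-ru)+ryu}{(1-y)(1-u)},$$
which is nonnegative. This proves \eqref{pair}.
\end{proof}

\begin{remark}\label{compare}
For $N\ge2$ both terms in \eqref{cpq} occur. The first one is the smaller one for $p=q$, and
the second one for fixed $q$ and large $p$. Expanding the squares, we obtain
$$c(p,q)\ge\frac{p+q}2+\min(p,q)-N+1,$$
with equality only for $p=q$. The right hand side is twice the exponent in \eqref{old}. This
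factor $2$ can already be extracted from the estimates in the proof in \cite{V}.
\end{remark}

We now prepare the proof of \eqref{G}. The off-diagonal entries
$$M_{ij}=\frac1{2\sin^2(\theta_i+\theta_j)}-\frac1{2\sin^2(\theta_i-\theta_j)}$$
are negative, and the row sums of $M$ are
\begin{equation}\label{rows}
D_i:=V(y_i)+\sum_{j:\,j\ne i}\frac1{\sin^2(\theta_i+\theta_j)}\ \ge\ \frac\lambda2 .
\end{equation}
The signs have two standard consequences. The first is a comparison principle: if $u'+Mu\ge0$
and $u(0)\ge0$ componentwise, then $u(t)\ge0$. The second is Barta's bound
\begin{equation}\label{barta}
\lambda_{\min}(M)\ge\min_i\frac{(M\psi)_i}{\psi_i}\qquad\text{for }\psi\in\,]0,\infty[^N,
\end{equation}
which follows from
$$\langle v,Mv\rangle=\sum_i\frac{(M\psi)_i}{\psi_i}v_i^2
-\sum_{i<j}M_{ij}\psi_i\psi_j\Bigl(\frac{v_i}{\psi_i}-\frac{v_j}{\psi_j}\Bigr)^2 .$$
Let $\varphi_i:=\sin\tau_i$, so that $\varphi=2N\nabla m$. By \eqref{mean},
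$\langle\varphi,F\rangle=2N(q-\lambda m)$ on the interior of $A_N$. Differentiation yields
\begin{equation}\label{Mphi}
(M\varphi)_i=\lambda\varphi_i+F_i\cos\tau_i .
\end{equation}
Hence $\varphi$ is a good test vector in \eqref{barta} when the particles are slow, except
near the endpoints, where we shall add a constant to it. The next two lemmas control the
resulting errors. They concern solutions with start in the interior, and we use the notation
$$\sigma:=\sqrt{\min(p,q)/\lambda},\qquad\delta=\delta(t):=e^{-\lambda t/2}/\sigma .$$

\begin{lemma}\label{velocity}
For $t\ge2/\lambda$ and all $i$, we have $|\tau_i'(t)|\le\frac94\lambda\sigma\delta(t)$.
\end{lemma}

\begin{proof}
The function $h(z):=z/\sin^2z-\cot z$ with $h(0):=0$ is odd. It increases on $]-\pi,\pi[$,
as $h'(z)=2(1-z\cot z)/\sin^2z$. Since $\theta_i+\theta_j>|\theta_i-\theta_j|$, we get
$$(M\tau-F)_i=ah(\theta_i)+b\Bigl(\frac{\theta_i}{\cos^2\theta_i}+\tan\theta_i\Bigr)
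+\sum_{j:\,j\ne i}\bigl(h(\theta_i+\theta_j)+h(\theta_i-\theta_j)\bigr)\ge0 .$$
As $\tau''=-M\tau'$, the vector $u:=\tau-2t\tau'$ satisfies $u'+Mu=M\tau-F\ge0$. Hence
$u\ge0$, and $\tau_i'\le\pi/(2t)$. By reflection, $|\tau_i'|\le\pi/(2t)$.

By \eqref{rows}, the comparison principle applies from time $2/\lambda$ on to the vectors
with components $\frac{\pi\lambda}4e^{1-\lambda t/2}\pm\tau_i'(t)$. The claim follows from
$\pi e<9$.
\end{proof}

\begin{lemma}\label{rowsum}
If $p,q\ge N-1/2$, then $D_i\ge\lambda\bigl(1-2\delta^2-\frac94\varphi_i/\sigma\bigr)$ for
all $t\ge0$ and all $i$.
\end{lemma}

\begin{proof}
By reflection we may assume $\theta_i\le\pi/4$. Put $\rho:=\sqrt{q/\lambda}\ge\sigma$ and
$r_j:=\rho^{-1}\sin\theta_j$. By \eqref{mean}, $m\le\rho^2+e^{-\lambda t}$, and thus
$\sum_jr_j^2\le N(1+\delta^2)$. We use $\sin(\theta_i+\theta_j)\le\rho(r_i+r_j)$, the bound
$z^{-2}\ge3-2z$ for $z>0$, and $2r_j\le1+r_j^2$. This gives
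$$\sum_{j:\,j\ne i}\frac{\rho^2}{\sin^2(\theta_i+\theta_j)}
\ge\sum_{j:\,j\ne i}(2-2r_i-r_j^2)\ge n-1-2nr_i-N\delta^2 .$$
Moreover, $\frac1{2z^2}+3z\ge3$ for $z>0$, and $a\ge1/2$. Therefore
$$\rho^2V(y_i)\ge\frac a{2r_i^2}\ge3a-3ar_i\ge a+1-3ar_i .$$
As $a+n=q$ and $N\le2q$, addition yields $\rho^2D_i\ge q(1-2\delta^2-3r_i)$. Finally,
$\varphi_i\ge\sqrt2\sin\theta_i$ implies $3r_i\le\frac94\varphi_i/\sigma$.
\end{proof}

\begin{theorem}\label{uniform}
Let $N\ge1$ and $p,q\ge N-1/2$. Then, with $G$ from \eqref{G},
$$\tfrac13\,G(t)\le\Lambda(t)\le200\,G(t)\qquad(t\ge0).$$
The lower bound holds for all $p,q>N-1$.
\end{theorem}

\begin{proof}
In our notation, $G(t)=\min(e^{-\lambda t/2},e^{-\lambda t}/\sigma)$. We differentiate the
solution of \eqref{mean} with respect to the starting point and obtain
$U(t)^T\varphi(t)=e^{-\lambda t}\varphi(0)$. Again by \eqref{mean},
$$\|\varphi(t)\|^2=4\sum_iy_i(1-y_i)\le4N\min(m,1-m)\le4N(\sigma^2+e^{-\lambda t}).$$
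If $\tau(0)\to(\pi/2,\ldots,\pi/2)$, then $\|\varphi(0)\|^2\to N$. Hence
$$\Lambda(t)\ge\frac{e^{-\lambda t}}{2\sqrt{\sigma^2+e^{-\lambda t}}}\ge\frac{G(t)}{\sqrt8}.$$

We turn to the upper bound. By \eqref{rows} and \eqref{barta} with $\psi=(1,\ldots,1)$, we
have $\|U(t)\|\le e^{-\lambda t/2}$. Define $t_0>2/\lambda$ by $\delta(t_0)=1/25$. For
$t\le t_0$ we have $e^{-\lambda t/2}\le25e^{-\lambda t}/\sigma$, and the claim follows.
For $t\ge t_0$ we take $\psi_i:=\varphi_i+\sigma\sqrt\delta$. Then \eqref{Mphi} and Lemmas
\ref{velocity} and \ref{rowsum} give
\begin{align*}
(M\psi)_i&\ge\lambda\varphi_i-\tfrac94\lambda\sigma\delta
+\lambda\sigma\sqrt\delta\,\bigl(1-2\delta^2-\tfrac94\varphi_i/\sigma\bigr)\\
&\ge\lambda\bigl(1-\tfrac94\sqrt\delta-2\delta^2\bigr)\psi_i
\ \ge\ \lambda\bigl(1-\tfrac52\sqrt\delta\bigr)\psi_i .
\end{align*}
As $\int_{t_0}^\infty\frac52\lambda\sqrt{\delta(t)}\,dt=2$, we conclude from \eqref{barta}
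and Gronwall's lemma that
$$\|U(t)\|\le e^{-\lambda t_0/2}\,e^{-\lambda(t-t_0)+2}
=25e^2\,e^{-\lambda t}/\sigma\le200\,e^{-\lambda t}/\sigma .$$
Lemma \ref{linear} completes the proof.
\end{proof}

\begin{remark}
The upper bound needs some restriction on $p,q$, whatever the constant. For $N=2$,
\eqref{jacobi} gives $(y_1y_2)'=a(y_1+y_2)-2(\lambda-1)y_1y_2$. Let $p=2$ and $q\downarrow1$.
Then the $1$-Lipschitz function $f:=\sin\theta_1\sin\theta_2$ satisfies
$f(\tau(t))\to e^{-2t}f(\tau(0))$. Hence $\liminf_{q\downarrow1}\Lambda(t)\ge c_0e^{-2t}$
with some $c_0>0$ independent of $t$, while $\lim_{q\downarrow1}G(t)\le\sqrt3\,e^{-3t}$.
\end{remark}

We finally consider the renormalized Jacobi processes of \cite[Section 4]{V} with inverse
temperature $\kappa>0$ and $p,q>N-1+1/\kappa$. They arise from \eqref{jacobi} by adding the
noise $\sqrt{2(1-x_i^2)/\kappa}\;dB_t^i$. By \cite{De}, in the coordinates $\tau$ they are
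the unique strong solutions of
\begin{equation}\label{sde}
d\tau_t=\sqrt{2/\kappa}\;dB_t+\hat F(\tau_t)\,dt,
\end{equation}
where $\hat F$ is the field \eqref{trig} with the parameters $p-\frac1{2\kappa}$ and
$q-\frac1{2\kappa}$. The shift is the It\^o term $-\kappa^{-1}\cot\tau_i$.

\begin{corollary}
For these parameters, $c(p-\frac1{2\kappa},q-\frac1{2\kappa})$ is the largest $c$ such that
the laws of any two solutions of \eqref{sde} with deterministic starting points satisfy
$$W_2(\tau_t,\tilde\tau_t)\le e^{-ct}\|\tau_0-\tilde\tau_0\|\qquad(t\ge0).$$
\end{corollary}

\begin{proof}
By Theorem \ref{exponent} and Lemma \ref{linear}, this is the largest $c$ with
$\langle\hat F(\tau)-\hat F(\tilde\tau),\tau-\tilde\tau\rangle\le-c\|\tau-\tilde\tau\|^2$ on
the interior. This condition gives the estimate if both solutions are driven by the same
Brownian motion. It is also necessary, because
$W_2(\tau_t,\tilde\tau_t)\ge\|\mathbb E\tau_t-\mathbb E\tilde\tau_t\|$ and
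$\mathbb E\tau_t=\tau_0+t\hat F(\tau_0)+o(t)$ for $\tau_0$ in the interior.
\end{proof}

This number is the Bakry-\'Emery curvature of the process. In our normalization, the lower
bound for it in \cite[Lemma 3.1]{C} is $\frac{p+q}2-(N-1)-\frac1{2\kappa}$. By Remark
\ref{compare}, the exact value exceeds this bound by more than $N-1$.

\section{The torus case}

Let $N\ge2$. As \eqref{torus} is invariant under common shifts of all coordinates, we
consider it on the simplex
$$K:=\{x\in E:\ x_1\le\ldots\le x_N\le x_1+2\pi\},\qquad
E:=\{x\in\mathbb R^N:\ x_1+\ldots+x_N=0\}.$$
Gradients are taken in $E$. By \cite[Theorem 6.1]{V}, solutions exist uniquely in the same
sense as in Section 2 and converge to the equidistant configuration. Let $F$ be the right
hand side of \eqref{torus}, and define $M$ and $U(t)$ on $E$ as before. Then
\begin{equation}\label{formT}
\langle v,Mv\rangle=\sum_{j<l}\frac{(v_j-v_l)^2}{1-\cos(x_j-x_l)} .
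\end{equation}

With $w_j:=e^{ix_j}$, the ODE becomes $w_j'=-w_j\sum_{l\ne j}\gamma_{jl}$. Here the numbers
$\gamma_{jl}:=(w_j+w_l)/(w_j-w_l)=-\gamma_{lj}$ are purely imaginary. Let
$\vartheta:=z\partial_z$. The computation in \cite[Theorem 6.4]{V} shows that for any $n\ge0$
distinct points and $P(z)=\prod_{j=1}^n(z-w_j)$,
\begin{equation}\label{algebra}
\sum_{j,l:\,j\ne l}w_j\gamma_{jl}\frac{P(z)}{z-w_j}=(\vartheta^2-n\vartheta)P(z).
\end{equation}
In particular, $H(t,z):=\prod_{j=1}^N(z-w_j(t))$ solves the inverse heat equation
$\partial_tH=\mathcal AH$ with $\mathcal A:=\vartheta^2-N\vartheta$.

Fix a solution $x(t)$ with start in the interior and an $E$-valued solution $g(t)$ of the
adjoint equation $g'=Mg$, so that $U(t)^Tg(t)=g(0)$. We want to show that $\|g\|$ grows fast.
For $I\subset\{1,\ldots,N\}$ let $H_I:=\prod_{j\notin I}(z-w_j)$. The polynomials
$H,H_{\{1\}},\ldots,H_{\{N\}}$ form a basis of the polynomials of degree at most $N$. Hence
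there are unique linear functionals $\ell_t$ on this space with
$$\ell_t(H)=0,\qquad\ell_t(w_jH_{\{j\}})=g_j(t)\quad(j=1,\ldots,N).$$
For each solution $v(t)\in\mathbb R^N$ of $v'=-Mv$, the variation
$-i\sum_jv_jw_jH_{\{j\}}$ of $H$ also solves the inverse heat equation, and $\ell_t$ maps it
to the constant $-i\langle v,g\rangle$. These variations and $H$ span the space, and so
$\ell_t=\ell_0\circ e^{-t\mathcal A}$. For $2\le m\le N$ and $1\le c\le m-1$ we define
$$A_{I,c}:=\ell_t(z^cH_I)\quad(|I|=m),\qquad
T_{m,c}:=\binom Nm^{-1}\sum_{|I|=m}|A_{I,c}|^2 .$$
By partial fractions, $A_{I,c}$ is the divided difference of the values $w_j^{c-1}g_j$ at the
nodes $w_j$, $j\in I$. In particular $A_{\{j,l\},1}=(g_j-g_l)/(w_j-w_l)$, and by \eqref{formT},
\begin{equation}\label{start}
\frac d{dt}\|g\|^2=2\langle g,Mg\rangle=2N(N-1)\,T_{2,1}.
\end{equation}

\begin{lemma}\label{system}
For $2\le m\le N$ and $1\le c\le m-1$,
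$$T_{m,c}'=2c(m-c)\,T_{m,c}+2(N-m)\bigl(c\,T_{m+1,c}+(m-c)\,T_{m+1,c+1}\bigr),$$
where the last term is absent for $m=N$.
\end{lemma}

\begin{proof}
Let $|I|=m$. The ODE and \eqref{algebra} for the $N-m$ points outside $I$ give
$$\partial_tH_I=\bigl(\vartheta^2-(N-m)\vartheta\bigr)H_I
+\sum_{j\notin I}\sum_{l\in I}w_j\gamma_{jl}H_{I\cup\{j\}} .$$
Moreover, $\mathcal A(z^cH_I)=z^c\bigl(\vartheta^2+(2c-N)\vartheta-c(N-c)\bigr)H_I$ and
$\vartheta H_I=z\sum_{j\notin I}H_{I\cup\{j\}}$. As
$A_{I,c}'=\ell_t\bigl((\partial_t-\mathcal A)(z^cH_I)\bigr)$, we obtain
$$A_{I,c}'=c(N-c)A_{I,c}+\sum_{j\notin I}\Bigl((m-c-c)A_{I\cup\{j\},c+1}
+w_jA_{I\cup\{j\},c}\sum_{l\in I}\gamma_{jl}\Bigr).$$
We multiply by $\overline{A_{I,c}}$, take real parts, sum over $I$, and collect the terms with
the same set $J=I\cup\{j\}$. For fixed $J$ with $|J|=m+1$ put
$$\alpha:=A_{J,c+1},\quad\beta:=A_{J,c},\quad S:=\sum_{j\in J}w_j,\quad
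\gamma_j:=\sum_{l\in J\setminus\{j\}}\gamma_{jl}.$$
Then $A_{J\setminus\{j\},c}=\alpha-w_j\beta$, $\sum_{j\in J}\gamma_j=0$, and
$\sum_{j\in J}w_j\gamma_j=mS$. The contribution of $J$ is therefore
\begin{align*}
\operatorname{Re}\sum_{j\in J}&\overline{(\alpha-w_j\beta)}\,
\bigl((m-2c)\alpha+w_j\gamma_j\beta\bigr)
=(m-2c)(m+1)|\alpha|^2+2c\operatorname{Re}(\bar\alpha\beta S)\\
&=(m+1)\bigl((m-c)|\alpha|^2+c|\beta|^2\bigr)-c\sum_{j\in J}|A_{J\setminus\{j\},c}|^2 .
\end{align*}
Each $I$ is contained in $N-m$ sets $J$, so the last terms reduce the coefficient $c(N-c)$ to
$c(m-c)$. The lemma now follows from $(m+1)\binom N{m+1}=(N-m)\binom Nm$.
\end{proof}

The natural weights for this system are the Eulerian numbers. We index them by $u_{2,1}:=1$ and
$$u_{m+1,c}:=c\,u_{m,c}+(m+1-c)\,u_{m,c-1},$$
with $u_{m,c}:=0$ unless $1\le c\le m-1$. Then $u_{m,1}=1$ and $u_{m,c}=u_{m,m-c}$. Put
$Y_m:=\sum_cu_{m,c}T_{m,c}$. As $c(m-c)\ge m-1$, Lemma \ref{system} implies
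\begin{equation}\label{chain}
Y_m'\ge2(m-1)Y_m+2(N-m)Y_{m+1}\qquad(2\le m\le N).
\end{equation}

\begin{lemma}\label{initial}
For $2\le m\le N$, we have $Y_m\ge\|g\|^2/(4(N-1))$.
\end{lemma}

\begin{proof}
Let $b_{m,c}:=\binom mc\binom{m-2}{c-1}=b_{m,m-c}$. We first check that
\begin{equation}\label{euler}
\beta_m:=\sum_{c=1}^{m-1}\frac{b_{m,c}}{u_{m,c}}\le4(m-1).
\end{equation}
This holds for $m=2,\ldots,6$, where $\beta_m$ equals
$2,\ 6,\ 11,\ \frac{170}{11},\ 12+\frac{60}{13}+\frac{20}{11}$. The terms with $c=1$ and
$c=m-1$ are equal to $m$. For $m\ge7$ it thus suffices to prove $b_{m,c}\le2u_{m,c}$ for
$2\le c\le m-2$. For $m=7$ this says $105\le2\cdot57$ and $350\le2\cdot302$. For $m\ge8$ and
$2\le c\le m/2$, the quotient
$$\frac{b_{m,c}}{b_{m-1,c}}=\frac{m(m-2)}{(m-c)(m-c-1)}$$
is at most $\frac85$, $\frac{12}5$, $4$ for $c=2$, $c=3$, $c\ge4$ respectively. Hence it is at
most $c\le u_{m,c}/u_{m-1,c}$, and \eqref{euler} follows by induction and symmetry.

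Now let $|I|=m$ and $v_j:=g_j-\frac1m\sum_{l\in I}g_l$ for $j\in I$. We expand
$$\sum_{j\in I}v_jw_j\prod_{l\in I\setminus\{j\}}(z-w_l)=\sum_{c=0}^{m-1}q_cz^c,\qquad
q_c=\pm\sum_{S\subset I,\,|S|=m-c}\Bigl(\sum_{j\in S}v_j\Bigr)\prod_{j\in S}w_j .$$
As the $v_j$ have sum $0$, we have $q_0=0$. For the same reason, the squares of the inner sums
add up to $\binom{m-2}{c-1}\|v\|^2$ for $c\ge1$. By Cauchy-Schwarz,
$|q_c|^2\le b_{m,c}\|v\|^2$. We multiply the expansion by $H_I$ and apply $\ell_t$. This gives
$\|v\|^2=\sum_{j\in I}v_jg_j=\sum_cq_cA_{I,c}$. Hence, again by Cauchy-Schwarz,
$$\|v\|^2\le\beta_m\sum_cu_{m,c}|A_{I,c}|^2 .$$
The average of $\|v\|^2=\frac1m\sum_{j,l\in I,\,j<l}(g_j-g_l)^2$ over all $I$ is
$\frac{m-1}{N-1}\|g\|^2$, because $g\in E$. The claim follows from \eqref{euler}.
\end{proof}

\begin{theorem}\label{mainT}
The flow of \eqref{torus} on $K$ has the following properties.
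\begin{enumerate}
\item[\rm(1)] For $N\ge2$ and $t\ge0$,
$$e^{-(N-1)t}\le\Lambda(t)\le\frac2{\sqrt{3+e^{2(N-1)t}}}\le2e^{-(N-1)t}.$$
\item[\rm(2)] For $N\ge3$, $\liminf_{t\to\infty}e^{(N-1)t}\Lambda(t)\ge\sqrt{2(1-N^{-2})}$.
\item[\rm(3)] For $N\ge2$, the largest $c$ with $\Lambda(t)\le e^{-ct}$ for all $t\ge0$ is $N/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{initial} at time $0$, \eqref{chain}, and downward induction on $m$ show that
$$Y_m(t)\ge\frac{\|g(0)\|^2}{4(N-1)}\,e^{2(N-1)t}\qquad(m=N,\ldots,2).$$
As $Y_2=T_{2,1}$, integration of \eqref{start} gives
$$\|g(t)\|^2\ge\Bigl(1+\frac N{4(N-1)}\bigl(e^{2(N-1)t}-1\bigr)\Bigr)\|g(0)\|^2
\ge\frac{3+e^{2(N-1)t}}4\,\|U(t)^Tg(t)\|^2 .$$
Since $g(t)\in E$ is arbitrary, Lemma \ref{linear} yields the upper bound in (1).

For $\alpha\in\mathbb R$ let $f_\alpha(x):=\sum_j\cos(x_j-\alpha)$. From
$\sum_jw_j'=-(N-1)\sum_jw_j$ we get $f_\alpha(x(t))=e^{-(N-1)t}f_\alpha(x(0))$. The function
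$f_0$ is not constant on $K$, so a comparison of Lipschitz constants gives the lower bound
in (1).

Now let $x^*\in K$ have $\lfloor N/2\rfloor$ coordinates $\alpha-\pi/2$ and all other
coordinates $\alpha+\pi/2$, where $\alpha$ is determined by $x^*\in E$. Then
$\|\nabla f_\alpha(x^*)\|^2\ge N-1/N$. For each start in the interior,
$$\|\nabla f_\alpha(x(0))\|\le e^{(N-1)t}\Lambda(t)\,\|\nabla f_\alpha(x(t))\|,$$
and $\|\nabla f_\alpha(x(t))\|^2\to N/2$ for $N\ge3$. We let $t\to\infty$ and then
$x(0)\to x^*$, and obtain (2).

Finally, \eqref{formT} gives $\langle v,Mv\rangle\ge\frac12\sum_{j<l}(v_j-v_l)^2
=\frac N2\|v\|^2$ on $E$. If $v$ is constant on each of the two clusters of $x^*$, then
equality holds in the limit $x\to x^*$. This proves (3).
\end{proof}

We now pass to finite inverse temperatures $k\ge1/2$ and put $\varepsilon:=1/k$. The
renormalized diffusions of \cite[Section 6]{V} solve
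$dX_t=\sqrt{2\varepsilon}\,dB_t+F(X_t)\,dt$. Their center of mass is a Brownian motion which is
independent of the projection to $E$. It does not affect the Wasserstein distance for starting
points in $K$. We therefore take $B$ to be a Brownian motion in $E$. This gives a diffusion on
$K$ with generator $L=\varepsilon\Delta_E+F\cdot\nabla$ and semigroup $(P_t)$. Let
$\Lambda_k(t)$ be the smallest constant with
$$W_2\bigl(P_t(x,\cdot),P_t(y,\cdot)\bigr)\le\Lambda_k(t)\,\|x-y\|\qquad(x,y\in K).$$
We put $\lambda:=(N-1)(1+\varepsilon/N)$ and $s_r:=\sum_jw_j^r$, and use the following known
facts.

\begin{enumerate}
\item[(a)] A path with start in the interior almost surely never hits the boundary \cite{CL}.
As $M\ge0$, the distance of two paths with the same $B$ does not increase, and
$\|\nabla P_tf\|^2\le P_t\|\nabla f\|^2$.

\item[(b)] $L$ is self-adjoint for the probability measure $\nu$ on $K$ with density
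proportional to $\prod_{j<l}|w_j-w_l|^{2k}$. The Heckman-Opdam polynomials of type $A_{N-1}$
form an orthogonal eigenbasis \cite{HS, RR}. The eigenvalue of $-L$ for a dominant weight
$\omega$ is $\langle\omega,\varepsilon\omega+\varrho\rangle$, where $\varrho$ is the sum of the
positive roots. This expression is superadditive and equals $l(N-l)(1+\varepsilon/N)$ at the
$l$-th fundamental weight. For $N\ge6$ the spectral gap is thus $\lambda$, with the orthogonal
eigenfunctions $s_1,\bar s_1$, and all further eigenvalues are at least $\lambda+N/2$.

\item[(c)] Wang's Harnack inequality \cite{W1} holds in the form
$$(P_tf(x))^2\le P_t(f^2)(y)\,\exp\bigl(\|x-y\|^2/(2\varepsilon t)\bigr).$$
As in \cite{ATW}, this follows from Girsanov's theorem. Indeed, since $M\ge0$, an additional
drift of length $\|x-y\|/t$ forces two paths to meet by time $t$.

\item[(d)] If $\|\nabla P_tf\|^2\le C^2P_t\|\nabla f\|^2$ for all Lipschitz functions $f$, then
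$\Lambda_k(t)\le C$ by Kuwada's duality \cite{K}.
\end{enumerate}

\begin{theorem}\label{diffusion}
There is an absolute constant $C$ such that for all $N\ge20$, $k\ge1/2$, and $t\ge0$,
$$e^{-\lambda t}\le\Lambda_k(t)\le Ce^{-\lambda t},\qquad
\lambda=(N-1)\Bigl(1+\frac1{kN}\Bigr).$$
\end{theorem}

\begin{proof}
The operator $P_t$ multiplies Lipschitz constants by at most $\Lambda_k(t)$. The eigenfunction
$\operatorname{Re}s_1$ therefore gives the lower bound. For the upper bound put
$\eta:=\varepsilon/N$, and let $C,C_0,C_1$ denote absolute constants. It suffices to show
\begin{equation}\label{two}
\Lambda_k(t)\le Ce^{-\lambda t+C\eta t}\quad(t\ge0),\qquad
\Lambda_k(t)\le5e^{-\lambda t}\quad(t\ge C_1/\eta).
\end{equation}

\emph{First estimate.} Let $X$ start in the interior, and let $v_t\in E$ solve
$v'=-M(X_t)v$. The generator $\hat L$ of $(X_t,v_t)$ satisfies
$\hat L(\partial_vf)=\partial_v(Lf)$ for smooth $f$. For $r=1,2$ put
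$$\mu_r:=s_r/N,\qquad\alpha_r:=N^{-1/2}\sum_jv_jw_j^r=\frac{\partial_vs_r}{ir\sqrt N}.$$
With $\lambda':=2N-4+4\varepsilon(1-1/N)$, a direct computation gives
\begin{align*}
L\mu_1&=-\lambda\mu_1,& L\mu_2&=-\lambda'\mu_2-2N\mu_1^2,\\
\hat L\alpha_1&=-\lambda\alpha_1,&\hat L\alpha_2&=-\lambda'\alpha_2-2N\mu_1\alpha_1 .
\end{align*}
Our assumptions imply $0.95N\le\lambda\le1.05N$ and $\lambda'\ge1.8N$. Moreover, with
gradients in $x$,
\begin{equation}\label{grad}
|\mu_r|\le1,\quad|\alpha_r|\le\|v\|,\quad\|\nabla\mu_r\|\le r/\sqrt N,\quad
\|\nabla\alpha_r\|\le r\|v\|/\sqrt N .
\end{equation}
We insert the bound
$$\frac1{1-\cos z}\ge1+\cos z+\frac{\cos^2z}2=\frac54+\cos z+\frac{\cos2z}4$$
into \eqref{formT} and obtain
$$\langle v,Mv\rangle\ge N\Bigl(\bigl(\tfrac54-|\mu_1|-\tfrac14|\mu_2|\bigr)\|v\|^2
-|\alpha_1|^2-\tfrac14|\alpha_2|^2\Bigr).$$
Put $Q:=\|v\|^2+|\alpha_2|^2$ and $R:=8|\mu_1|^2+|\mu_2|^2\in[0,9]$. We use
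$\hat L\|v\|^2=-2\langle v,Mv\rangle$, the rule
$\hat L|f|^2=2\operatorname{Re}(\bar f\hat Lf)+2\varepsilon\|\nabla f\|^2$, and
$4|\alpha_1\alpha_2|\le8|\alpha_1|^2+\frac12|\alpha_2|^2$. This leads to
\begin{align*}
\hat LQ&\le N\bigl(-\tfrac52+2|\mu_1|+\tfrac12|\mu_2|\bigr)Q+10N|\alpha_1|^2+C\eta Q,\\
LR&\le-N\bigl(10|\mu_1|^2+|\mu_2|^2\bigr)+C\eta .
\end{align*}
Now let $\Psi:=e^RQ\ge\|v\|^2$. Then
$$\hat L\Psi=e^R\bigl(\hat LQ+Q\,LR+\varepsilon Q\|\nabla R\|^2
+2\varepsilon\langle\nabla R,\nabla Q\rangle\bigr).$$
By \eqref{grad}, the last two terms in the bracket are at most $C\eta Q$. Furthermore,
$2|\mu_1|-10|\mu_1|^2+\frac12|\mu_2|-|\mu_2|^2\le\frac15$ and $2.3N\ge2\lambda+N/5$. Hence
\begin{equation}\label{lyap}
\hat L\Psi\le\Bigl(-2\lambda-\frac N5+C_0\eta\Bigr)\Psi+C_0N|\alpha_1|^2,\qquad
\hat L|\alpha_1|^2\le-2\lambda|\alpha_1|^2+2\eta\Psi .
\end{equation}
It follows that $Z:=|\alpha_1|^2+\frac{10\eta}N\Psi$ satisfies
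$\hat LZ\le(-2\lambda+10C_0\eta)Z$. As $\|v_t\|\le\|v_0\|$, the stochastic integrals in It\^o's
formula for $Z$ and $\Psi$ have bounded integrands. We conclude that
$$\mathbb E|\alpha_1|^2\le Ce^{(-2\lambda+10C_0\eta)t}\|v_0\|^2\qquad\text{at time }t.$$
We insert this into the first inequality of \eqref{lyap}. In Gronwall's lemma, the additional
decay rate $N/5$ compensates the factor $C_0N$, and so
$$\mathbb E\|v_t\|^2\le\mathbb E\Psi\le Ce^{(-2\lambda+10C_0\eta)t}\|v_0\|^2 .$$
By (a) and dominated convergence, $v_t$ is the $L^2$-derivative of $X_t$ with respect to the
starting point in the direction $v_0$. Integration along segments gives the first estimate in
\eqref{two}. It extends to the boundary by continuity.

\emph{Second estimate.} The squared diameter of $K$ is at most $16\pi^2N$. We integrate (c) in
$y$ and obtain
$$\|P_{1/(2N)}\|^2_{L^2(\nu)\to L^\infty}\le\Theta:=e^{16\pi^2N/\eta}.$$
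Hence the kernel $h_t$ of $P_t$ with respect to $\nu$ satisfies $h_{1/N}\le\Theta$ and
$|h_t-1|\le\Theta e^{-\lambda(t-1/N)}$ for $t\ge1/N$. We can thus choose an absolute $C_1$ such
that for $t\ge C_1/\eta$,
$$h_t\ge\tfrac12\qquad\text{and}\qquad\Theta e^{-(2\lambda+N)(t-1/N)}\le e^{-2\lambda t}.$$

Let $f$ be real and Lipschitz, and put $\mathcal E(f):=\int\|\nabla f\|^2d\nu$. By (b) we can
write $f=f_0+f_1+f_2$, where $f_0$ is constant, $f_1=\operatorname{Re}(\zeta s_1)$ with
$\zeta\in\mathbb C$, and $f_2$ belongs to the remaining eigenspaces. Then
$\mathcal E(f)=\mathcal E(f_1)+\mathcal E(f_2)$. By (a) and (b), for $t\ge C_1/\eta$,
$$\|\nabla P_tf_2\|^2\le P_{1/N}\|\nabla P_{t-1/N}f_2\|^2
\le\Theta\,\mathcal E(P_{t-1/N}f_2)\le e^{-2\lambda t}\mathcal E(f).$$
For $f_1$ we note that $\|\nabla s_1\|^2=N-|s_1|^2/N$ and
$\int|s_1|^2d\nu=\frac\varepsilon\lambda\mathcal E(s_1)\le3$. Thus $\mathcal E(s_1)\ge N/2$.
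As $s_1$ and $\bar s_1$ are orthogonal, $\mathcal E(f_1)=\frac12|\zeta|^2\mathcal E(s_1)$, and
therefore $\|\nabla f_1\|^2\le N|\zeta|^2\le4\mathcal E(f)$. Altogether,
$$\|\nabla P_tf\|^2\le9e^{-2\lambda t}\mathcal E(f)\le18e^{-2\lambda t}P_t\|\nabla f\|^2 .$$
Now (d) yields the second estimate in \eqref{two}.
\end{proof}

\end{document}
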